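# Optimal Regret for Incentivized Exploration in Two-sided Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform that learns from its users must make every recommendation acceptable to both partners. We determine the regret of this problem for any number $K$ of types and any correlated prior under which all matches can be explored, with exact incentive-compatibility in every round. Let there be $N$ participants per side, and let the bilinear rewards have effective dimension $D\le\min\{d,K\}^2$.

If the optimal matching is itself incentive-compatible with some slack, we obtain regret $O(\sqrt{DNT\log K})$. This improves the $O(N\sqrt{dT\log T})$ bound stated for two types by Ngo, Potluru and Veloso. For a general prior, we obtain regret $O((D\log K)^{1/3}(NT)^{2/3})$ against the best incentive-compatible rule that knows the rewards. Both bounds are optimal up to the factors of $\log K$. The exponent $2/3$ is necessary already for two types, so the problem is strictly harder than combinatorial semi-bandits.

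## 1 Introduction

Imagine a staffing platform that places nurses in clinics. It can learn how well a kind of nurse fits a kind of clinic only by arranging such a placement, and either party can refuse. The platform knows the outcomes of past placements and its users do not, so it can hide experiments among recommendations that are good on average.

Ngo, Potluru and Veloso [2024] formalized this problem. For two types per side, they state that a warm start followed by inverse-gap weighting is Bayesian incentive-compatible (BIC) for both sides and has regret $O(N\sqrt{dT\log T})$. They leave more types open. Mansour, Slivkins, Syrgkanis and Wu [2016] treat general games, but require a prior with finite support.

Two obstacles stand in the way of a general result. First, the optimal matching need not be BIC even when all rewards are known. Second, whether a match is acceptable depends on the matches it displaces. The platform may therefore have to keep measuring a pair that it never wants to use.

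**Overview of results.** Below, $\sigma$ is the noise level and $\gamma$ measures how easily users can be persuaded to explore. We omit lower-order terms in $T$.

1. We give a warm start for any number of types. Its assumption is necessary, up to an arbitrarily small loss in the incentive margin (Theorem 3.2).
2. If the optimal matching is BIC with slack, we obtain regret $O(\sigma\sqrt{DNT\log K})$ (Theorem 3.3(a)). Up to the same loss in margin, this covers every instance on which the guarantees of Ngo et al. can hold (Corollary 3.4). For two types the bound is $O(\sigma\sqrt{NT})$.
3. Without that hypothesis, we obtain regret $O(\gamma^{-1}(D\log K)^{1/3}(\sigma NT)^{2/3})$ against the best BIC rule. The rate improves to $O(\sqrt T)$ for priors with bounded density (Theorem 3.3(b),(c)).
4. We prove lower bounds that match the two worst-case rates in all parameters, up to the factors of $\log K$ (Theorem 4.1). The $T^{2/3}$ rate can be necessary even when the optimal matching is BIC, so the slack in item 2 cannot be dropped.

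## 2 Preliminary

**Notation.** A *pair* $e=(i,j)\in[K]^2$ consists of an agent type and an arm type, with $K\ge2$. Its *rivals*, written $f\sim e$, are the other pairs in its row or column. For a matrix $z$, $z_{i\cdot}$ and $z_{\cdot j}$ are row and column sums, and $\|z\|_1=\sum_e|z_e|$. Put $\Lambda=\log(2K)$.

In each round, $u_i\ge1$ new agents of type $i$ and $v_j\ge1$ new arms of type $j$ arrive, where $\sum_iu_i=\sum_jv_j=N$. Put $c_{ij}=\min\{u_i,v_j\}$.

**Reward formulation and Bayesian priors.** Types have fixed, known profiles $x_i,a_j\in\mathbb R^d$. A matrix $\Sigma$ is drawn from a known prior $\mathcal P$, and $\mu_{ij}=x_i^\top\Sigma a_j\in[0,1]$. Each match of pair $e$ gives both partners the reward $\mu_e$ plus noise, which the platform observes. The noise terms are i.i.d., independent of $\Sigma$, centered and $\sigma$-subgaussian, with known law.

Let $\psi_{ij}=\mathrm{vec}(x_ia_j^\top)$, and let $D\le\min\{d,K\}^2$ be the dimension of the span of these vectors.

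**Preferences.** Participants rank partners by posterior mean reward. We impose no initial ordering and no independence across pairs.

**Incentive-compatibility.** Let
$$Q=\{z\ge0:\ z_{i\cdot}\le u_i,\ z_{\cdot j}\le v_j\}.$$
An *action* $A^{(t)}$ is an integer point of $Q$, counting the matches of each pair. As in Ngo et al., partial matchings are allowed. Individuals of the same type are assigned uniformly at random, and each sees only their own recommendation.

Fix $\epsilon\in[0,1]$ and put $g_{ef}=\mu_e-\mu_f-\epsilon$, so that $|g_{ef}|\le2$.

**Definition 2.1 (Two-sided BIC).** A random $z\in Q$ is *$\epsilon$-BIC* if $\mathbb E[z_eg_{ef}]\ge0$ for all $f\sim e$. A policy is $\epsilon$-BIC if every $A^{(t)}$ is.

This is the condition of Ngo et al., multiplied through by the probability of the recommendation. Row rivals give the agent's constraints and column rivals give the arm's.

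**Assumption 2.2 (Behavior).** Participants follow an $\epsilon$-BIC policy. Those who are offered no partner stay unmatched and contribute zero.

**Relation to combinatorial semi-bandits.** The feedback is that of a semi-bandit whose atoms are pairs, but there are two benchmarks. A *rule* is a measurable map $\pi$ from $\mu$ to $Q$. Write $W(z)=\mathbb E\langle\mu,z\rangle$ and
$$\mathrm{OPT}=\max_\pi W(\pi),\qquad \mathrm{OPT}_\epsilon=\max_{\pi\ \epsilon\text{-BIC}}W(\pi).$$
The maxima exist because the feasible sets are nonempty and weakly compact in $L^2$. Define
$$\mathrm{Reg}_\epsilon(T)=\sum_{t\le T}\big(\mathrm{OPT}_\epsilon-W(A^{(t)})\big),\qquad \mathrm{Reg}(T)=\mathrm{Reg}_\epsilon(T)+T(\mathrm{OPT}-\mathrm{OPT}_\epsilon).$$

Thus $\mathrm{Reg}$ is the usual Bayesian regret. Under an $\epsilon$-BIC policy, $\mathbb E[A^{(t)}\mid\mu]$ is an $\epsilon$-BIC rule, so $\mathrm{Reg}_\epsilon\ge0$. Hence $\mathrm{Reg}$ is linear unless $\mathrm{OPT}_\epsilon=\mathrm{OPT}$, in which case the two regrets coincide.

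## 3 Incentivized exploration for any number of types

The platform first samples every pair. It then imitates an optimal rule using its posterior. The proofs are in Appendix C.

### 3.1 Initial exploration with Hidden Exploration

We require that, for each pair, data on earlier pairs sometimes make it attractive to both partners.

**Assumption 3.1 (Two-sided fighting chance).** There are an ordering of the pairs, $n\in\mathbb N$, $\gamma\in(0,1]$, and tests $\varphi_e\in[0,1]$ such that $\varphi_e$ is a function of $n$ samples of each pair preceding $e$, and
$$\mathbb E[\varphi_eg_{ef}]\ge\gamma\qquad\text{for all }f\sim e.$$

For example, suppose that with probability $\rho$ these samples put $e$ ahead of all its rivals by a posterior margin $\tau>\epsilon$. Then the assumption holds with $\gamma=(\tau-\epsilon)\rho$. The next algorithm applies the hidden exploration of Mansour, Slivkins and Syrgkanis [2015] to one pair at a time.

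> **Algorithm 1: Initial sampling.** Input: an integer $m\ge n$.
>
> For each pair $e$ in order, run $m$ blocks of $L=\lceil1+2/\gamma\rceil$ rounds.
> 1. In one uniformly random round of the block, recommend one match of $e$ and record its reward.
> 2. In each other round, recommend one match of $e$ with probability $\varphi_e$, computed from the first $n$ recorded samples of each earlier pair.

**Theorem 3.2.**

(i) Under Assumption 3.1, Algorithm 1 is $\epsilon$-BIC and records $m$ samples of every pair within $4K^2m/\gamma$ rounds.

(ii) Suppose that, for some $\epsilon'>\epsilon$, an $\epsilon'$-BIC policy recommends each pair with positive probability. Then Assumption 3.1 holds for some $n$ and $\gamma$.

### 3.2 Accelerated Exploration with Posterior Sampling

We work in epochs of length $L_\ell=2^\ell$. Let $H_\ell$ be the history when epoch $\ell$ starts. Fractional points of $Q$ are turned into actions by the rounding of Lemma C.1.

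When the optimal matching has slack, a batched form of Thompson sampling suffices.

> **Algorithm 2: Batched posterior sampling.** Input: a rule $\pi$.
>
> In epoch $\ell=0,1,\dots$, round $y=\mathbb E[\pi(\mu)\mid H_\ell]$ into $L_\ell$ actions and play them.

Without slack, $y$ can violate the constraints that bind at $\pi$. We keep these violations small by continuing to measure all pairs. We then cancel them with a small amount of the tests $\varphi_e$ from the warm start.

> **Algorithm 3: Subsidized posterior sampling.** Input: a rule $\pi$, a distribution $\omega$ on pairs, budgets $m_\ell$, and a first epoch $\ell_0$.
>
> In epoch $\ell\ge\ell_0$:
> 1. Assign $\lceil m_\ell\omega_e\rceil$ rounds to each pair $e$. All assigned rounds are distinct and are chosen uniformly at random. Put $q_e=\lceil m_\ell\omega_e\rceil/L_\ell$.
> 2. Put $y=\mathbb E[\pi(\mu)\mid H_\ell]$, $\ \delta_e=\max_{f\sim e}(-\mathbb E[y_eg_{ef}])^+$, and $h=(\delta+16q)/\gamma$.
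> 3. In each round, let $U$ be the indicator matrix of the assigned pair, or $U=0$ if there is none. Round and play
> $$z_{ij}=U_{ij}+\alpha_{ij}(y_{ij}+h_{ij}\varphi_{ij}),\qquad \alpha_{ij}=\frac{u_i-U_{i\cdot}}{u_i+h_{i\cdot}}\cdot\frac{v_j-U_{\cdot j}}{v_j+h_{\cdot j}}.$$

The expectation defining $\delta$ is unconditional, so $\delta$ and $h$ are deterministic. Below, $C_{\mathcal P}$ denotes a constant that depends on the instance but not on $T$.

**Theorem 3.3 (Main theorem).** Under Assumption 3.1, each of the following bounds is attained by an $\epsilon$-BIC policy that does not know $T$. The bounds include the warm start.

(a) If $\mathrm{OPT}_{\epsilon+\kappa}=\mathrm{OPT}$ for some $\kappa>0$, then
$$\mathrm{Reg}(T)\le10\,\sigma\sqrt{DNT\Lambda}+2K^2\log_2T+C_{\mathcal P}.$$

(b) With no further hypothesis, and with an absolute implied constant,
$$\mathrm{Reg}_\epsilon(T)=O\!\left(\frac{(D\Lambda)^{1/3}(\sigma NT)^{2/3}}{\gamma}+\frac{NK^2}{\gamma}\Big(n+K^2+\frac{\sigma^2N^2D\Lambda}{\gamma^2}\Big)\right).$$

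(c) If $\mu$ has a bounded density on $[0,1]^{K\times K}$, then $\mathrm{Reg}_\epsilon(T)\le C_{\mathcal P}\sqrt T$.

**Corollary 3.4.** Suppose some $\epsilon'$-BIC policy samples every pair and has $\mathrm{Reg}(T)=o(T)$. Then the bound in (a) is attained for every $\epsilon\in[0,\epsilon')$.

Indeed, Theorem 3.2(ii) gives Assumption 3.1, and sublinear regret forces $\mathrm{OPT}_{\epsilon'}=\mathrm{OPT}$. Since $D\le dN$, the leading term in (a) is always $O(\sigma N\sqrt{dT\log K})$. For a bounded number of types and constant $\sigma$, it improves $N\sqrt{dT\log T}$ by a factor of order $\sqrt{Nd\log T}$.

## 4 Lower Bounds

Let $K$ be even and divide $N$, with $N/K$ participants of each type. Take standard basis vectors as profiles, so that $D=K^2$, and take $\mathcal N(0,\sigma^2)$ noise. Appending a zero coordinate makes $\Sigma$ rank-deficient, as in the model of Ngo et al.

**Theorem 4.1.** Let $0\le\epsilon\le1/50$ and $0<\gamma\le1/20000$. There is an $n$, independent of $T$, such that the priors below satisfy Assumption 3.1 with $(n,\gamma)$. The bounds hold for every $\epsilon$-BIC policy, with absolute implied constants.

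(i) For every $T$ there is a prior with
$$\mathrm{Reg}_\epsilon(T)=\Omega\big(\min\{NT,\ \gamma^{-1}(\sigma KNT)^{2/3}\}\big).$$
There is also a single prior with $\mathrm{Reg}_\epsilon(T)=\Omega(\gamma^{-1}(\sigma KNT)^{2/3}/\log^2T)$ for all large $T$.

(ii) If $8\mid K$ and $K\ge96$, the priors in (i) can be chosen with $\mathrm{OPT}_\epsilon=\mathrm{OPT}$.

(iii) For such $K$ and every $T$, there is a prior with $\mathrm{OPT}_{\epsilon+0.1}=\mathrm{OPT}$ and $\mathrm{Reg}(T)=\Omega(\min\{NT,\sigma K\sqrt{NT}\})$.

The proof is in Appendix D. In particular, for two types and large $T$, the minimax value of $\mathrm{Reg}_\epsilon$ over priors satisfying Assumption 3.1 with these $(n,\gamma)$ is $\Theta(\gamma^{-1}(\sigma NT)^{2/3})$.

## 5 Conclusion and Future Work

The worst-case regret against the optimal matching has order $\sqrt T$, $T^{2/3}$ or $T$, according to whether that matching is BIC with slack, BIC without slack, or not BIC. Against the best BIC rule, the optimal order is $T^{2/3}$.

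Our policies use exact posteriors and an optimal rule, and we make no claim about running time. Efficient implementations, the remaining factors of $\log K$, and the optimality of Theorem 3.3(c) are open.

## A Related Work

**Incentivized exploration.** Hidden exploration is due to Mansour et al. [2015]. Sellke and Slivkins [2020] showed that Thompson sampling is BIC after a warm start, and Hu et al. [2022] and Kalvit et al. [2024] extended this to semi-bandits. Algorithm 2 follows their idea. Its regret analysis adapts the trace calculation of Russo and Van Roy [2016] and the coordinate entropy of Bubeck and Sellke [2019]. These works on incentives, like Li et al. [2026], have one decision-maker per round, so the optimal action is automatically BIC.

The idea of competing with the best BIC policy comes from Mansour et al. [2016]. For a finite state space and noisy rewards, they give a BIC policy with regret $C_\delta\log T$ against policies with an extra margin $\delta>0$, where $C_\delta$ depends on the instance. They do not need all actions to be explorable. We allow arbitrary supports and hold the policy and the benchmark to the same margin.

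Rates of $T^{2/3}$ caused by costly information are familiar from partial monitoring [Cesa-Bianchi et al., 2006]. Bernasconi et al. [2022] and Bacchiocchi et al. [2024] show that learning persuasiveness constraints forces a trade-off between regret and constraint violation. Our setting has a known prior and permits no violation.

**Two-sided matching markets.** Liu et al. [2019] and Jagadeesan et al. [2021] learn stable outcomes without a BIC constraint in each round. Shaki et al. [2025] study persuasion by a matchmaker who already knows the state. The model used here is that of Ngo et al. [2024]. Our proofs do not rely on their theorems.

## B Counterexample: total rewards do not control individual incentives

The fighting-chance assumption of Ngo et al. compares the total rewards of matchings. A condition of that kind does not suffice.

Let $K=N=2$, $\mu_{12}=\mu_{21}=0.4$ and $\mu_{22}=0.2$, and let $\mu_{11}$ be uniform on $\{0,1\}$. The prior means have the ordering they assume. Each perfect matching is the unique optimum with probability $1/2$, and samples of $(1,1)$ reveal which one.

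However, $\mu_{22}<\mu_{21}$ surely, so no BIC policy ever recommends $(2,2)$. Every BIC policy therefore has $\mathrm{Reg}(T)\ge0.1\,T$. This is why Assumption 3.1 is stated pair by pair.

## C Proofs of incentivized exploration for any number of types

### C.1 Warm-start proofs

**Proof of Theorem 3.2.** (i) In a round devoted to $e$, no other pair is recommended, and
$$\mathbb E[A_eg_{ef}]=\tfrac1L\mathbb E[g_{ef}]+\big(1-\tfrac1L\big)\mathbb E[\varphi_eg_{ef}]\ge\frac{-2+(L-1)\gamma}{L}\ge0.$$
There are $K^2mL\le4K^2m/\gamma$ rounds.

(ii) Let $t_e$ be the first round in which $e$ is recommended with positive probability. Order the pairs by $t_e$, and put $n=N\max_et_e$. Before round $t_e$, the policy almost surely plays only pairs preceding $e$. So $A_e^{(t_e)}$ can be simulated from $n$ samples of each such pair and an independent random seed. Let $\varphi_e$ be the average of $A_e^{(t_e)}/c_e$ over the seed. Then
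$$\mathbb E[\varphi_eg_{ef}]\ge(\epsilon'-\epsilon)\,\mathbb E[A_e^{(t_e)}]/c_e>0.$$
Take $\gamma$ to be the least of these lower bounds. ∎

### C.2 Accelerated Exploration proofs

**Lemma C.1 (Rounding).** For $z\in Q$ and $L\in\mathbb N$, one can draw actions $A^1,\dots,A^L$, each with mean $z$, such that $\sum_tA^t_e\ge\lfloor Lz_e\rfloor$ surely for every $e$.

*Proof.* The constraint matrix of $Q$ is totally unimodular, so the polytope $\{Y\in LQ:Y\ge\lfloor Lz\rfloor\}$ has integer vertices. Hence $Lz$ is the mean of a random integer point $Y$ of it. For a totally unimodular system with integer right-hand side, every integer point of $LQ$ is a sum of $L$ integer points of $Q$ [Baum and Trotter, 1978]. Decompose $Y$ in this way and permute the summands uniformly. ∎

**Lemma C.2 (Posterior averaging).** Let $\pi$ be a rule, $y=\mathbb E[\pi\mid H]$ and $p=\mathbb E\pi$. Suppose a bounded function $F(\mu)$ has an $H$-measurable estimate whose error $\xi$ is centered, $s$-subgaussian and independent of $\mu$. Then
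$$\big|\mathbb E[(\pi_e-y_e)F]\big|\le s\,p_e\sqrt{2\log(c_e/p_e)},$$
where the right side is zero if $p_e=0$.

*Proof.* Assume $p_e>0$. Since $F+\xi$ is $H$-measurable, $\mathbb E[(\pi_e-y_e)(F+\xi)]=0$. Also $\mathbb E[\pi_e\xi]=0$. Therefore $\mathbb E[(\pi_e-y_e)F]=\mathbb E[y_e\xi]$.

Jensen's inequality for the density $y_e/p_e\le c_e/p_e$ gives, for all real $\theta$,
$$\exp\big(\theta\,\mathbb E[y_e\xi]/p_e\big)\le(c_e/p_e)\,e^{\theta^2s^2/2}.$$
Take logarithms and optimize over $\theta$. ∎

We also use the following bound, valid for all $p\in Q$:
$$\sum_ep_e\log(c_e/p_e)\le N\Lambda.\tag{1}$$
To see it, let row $i$ have sum $ru_i$ with $r\le1$. By concavity, the row contributes at most $u_ir\log(K/r)\le u_i(\log K+1/e)\le u_i\Lambda$.

**Proof of Theorem 3.3(a).** Let $\pi$ be $(\epsilon+\kappa)$-BIC with $W(\pi)=\mathrm{OPT}$, and put $p=\mathbb E\pi$. Run Algorithm 1 with an integer
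$$m\ge\max\Big\{n,\ 4\sigma^2\kappa^{-2}\max_{e:p_e>0}\log(c_e/p_e)\Big\},$$
and then run Algorithm 2.

*Incentives.* The recorded sample means estimate $g_{ef}$ with a $\sigma\sqrt{2/m}$-subgaussian error. By Lemma C.2, in every epoch
$$\mathbb E[y_eg_{ef}]\ge\mathbb E[\pi_eg_{ef}]-\kappa p_e\ge0.$$

*Regret.* Condition on the history $H$ at the start of an epoch of length $L$. Let $y$ and $y'$ be the points used in this epoch and the next. Put $J=\{e:Ly_e\ge1\}$.

Each $f\in J$ receives at least $\lfloor Ly_f\rfloor\ge Ly_f/2$ fresh samples. Let $\bar r_f$ be the mean of the first $\lfloor Ly_f\rfloor$ of them. Define
$$V=\sum_{f\in J}y_f\psi_f\psi_f^\top,\qquad\hat\mu_e=\psi_e^\top V^+\sum_{f\in J}y_f\psi_f\bar r_f\quad(e\in J).$$
Since $\psi_e$ lies in the range of $V$, the error $\hat\mu_e-\mu_e$ is a fixed linear combination of fresh noise terms. It is $s_e$-subgaussian with
$$s_e^2=\sum_{f\in J}(y_f\psi_e^\top V^+\psi_f)^2\frac{2\sigma^2}{Ly_f}=\frac{2\sigma^2}{L}\psi_e^\top V^+\psi_e.$$
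Hence $\sum_{e\in J}y_es_e^2=2\sigma^2\,\mathrm{rank}(V)/L\le2\sigma^2D/L$.

Apply Lemma C.2 under the law conditioned on $H$, under which $\pi$ has mean $y$. With Cauchy–Schwarz and (1), this gives
$$\mathbb E[\langle\mu,\pi-y'\rangle\mid H]\le\sum_{e\notin J}y_e+\sum_{e\in J}s_ey_e\sqrt{2\log(c_e/y_e)}\le\frac{K^2}L+2\sigma\sqrt{\frac{DN\Lambda}{L}}.$$

The next epoch has $2L$ rounds, so it costs at most $2K^2+4\sigma\sqrt{DN\Lambda L}$. It starts by round $T$ only if $L\le T/2$. Summing over such powers of two gives the first two terms of the bound. The warm start and epoch $0$ cost at most $N(4K^2m/\gamma+1)$. ∎

**Lemma C.3 (Subsidy).** Consider an epoch of Algorithm 3 with $\|h\|_1\le1$. In each round, $z\in Q$, $z$ is $\epsilon$-BIC, and
$$W(z)\ge W(y)-2\|q\|_1-2\|h\|_1.$$
Every assigned round yields a sample of its pair.

*Proof.* We have $\|q\|_1\le1/16$, so the assigned rounds fit in the epoch. Row $i$ of $(y_e+h_e\varphi_e)_e$ has sum at most $u_i+h_{i\cdot}$, so $z_{i\cdot}\le u_i$. Columns are handled in the same way. An assigned pair has $z_e\ge1$, so Lemma C.1 with $L=1$ plays it.

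The matrix $U$ has mean $q$ and is independent of $(\mu,H_\ell)$. When $U=0$ we have $\alpha_e\ge1/4$, so $\mathbb E\alpha_e\ge1/8$. Therefore
$$\mathbb E[z_eg_{ef}]\ge-2q_e+\mathbb E[\alpha_e](-\delta_e+\gamma h_e)=-2q_e+16q_e\,\mathbb E\alpha_e\ge0.$$

Finally,
$$1-\alpha_{ij}\le\frac{U_{i\cdot}+h_{i\cdot}}{u_i}+\frac{U_{\cdot j}+h_{\cdot j}}{v_j}.$$
Since $y\in Q$, this gives $\sum_e(1-\alpha_e)y_e\le2\|U\|_1+2\|h\|_1$. Take expectations and use $\mu_e\in[0,1]$. ∎

**Proof of Theorem 3.3(b).** Let $\pi$ attain $\mathrm{OPT}_\epsilon$. By Kiefer and Wolfowitz [1960], there is a distribution $\omega$ on pairs such that $V_\omega=\sum_e\omega_e\psi_e\psi_e^\top$ is invertible on the span of the $\psi_e$, and $\psi_e^\top V_\omega^+\psi_e\le D$ for all $e$.

Least squares on $\lceil m\omega_e\rceil$ designated samples of each pair therefore estimates every $\mu_e$ with a centered $\sigma\sqrt{D/m}$-subgaussian error, independent of $\mu$. It estimates every $g_{ef}$ with a $2\sigma\sqrt{D/m}$-subgaussian error.

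Put $R=\sigma^2N^2D\Lambda$. By (1) and Cauchy–Schwarz, $\sum_ep_e\sqrt{2\log(c_e/p_e)}\le N\sqrt{2\Lambda}$. If the history contains these samples, Lemma C.2 and the fact that $\pi$ is $\epsilon$-BIC give
$$\max\{\|\delta\|_1,\ \mathrm{OPT}_\epsilon-W(y)\}\le3\sqrt{R/m}.\tag{2}$$

Set
$$m_\ell=(RL_\ell^2)^{1/3},\qquad\beta_\ell=(R/L_\ell)^{1/3}=m_\ell/L_\ell=\sqrt{R/m_\ell}.$$
Let $\ell_0$ be the least $\ell\ge0$ with $m_\ell\ge K^2$ and $36\beta_\ell\le\gamma$. Since $m_0=\beta_0$, we have $\ell_0\ge1$. By minimality,
$$m_{\ell_0-1}\le\max\{K^2,\ 36^2R/\gamma^2\}.$$
Run Algorithm 1 with $m=\max\{n,\lceil m_{\ell_0-1}\rceil\}$. Each of its rounds costs at most $N$, which accounts for the second term of the bound. Then run Algorithm 3.

By induction, $H_\ell$ contains the designated samples for budget $m_{\ell-1}$. The bound in (2) is then $3\beta_{\ell-1}\le4\beta_\ell$. Also $\|q\|_1\le(m_\ell+K^2)/L_\ell\le2\beta_\ell$. So $\|h\|_1\le36\beta_\ell/\gamma\le1$.

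Lemma C.3 now shows that the epoch is $\epsilon$-BIC and collects its samples, which completes the induction. It also bounds the regret per round by $80\beta_\ell/\gamma$. The $t$-th round after the warm start lies in an epoch with $L_\ell\ge t/2$. The total is therefore at most
$$\frac{80}\gamma\sum_{t\le T}(2R/t)^{1/3}=O(R^{1/3}T^{2/3}/\gamma).\qquad∎$$

**Proof of Theorem 3.3(c).** *The optimal rule is piecewise constant.* The rule $(\mathbb E[\varphi_e\mid\mu]/K)_e$ satisfies all of the finitely many constraints strictly. By the Lagrange multiplier theorem under Slater's condition, there are $\lambda_{ef}\ge0$ such that an optimal $\epsilon$-BIC rule $\pi$ maximizes $\mathbb E\langle w,\pi\rangle$ over all rules, where
$$w_e(\mu)=\mu_e+\sum_{f\sim e}\lambda_{ef}g_{ef}.\tag{3}$$
Thus $\pi(\mu)$ almost surely maximizes $\langle w(\mu),\cdot\rangle$ over $Q$.

The linear part of $\mu\mapsto w(\mu)$ is strictly diagonally dominant, and hence invertible. Ties between vertices of $Q$ therefore lie on finitely many hyperplanes. After a change on a null set, $\pi$ is constant on each cell of their complement. Let $\rho(\mu)$ be the Euclidean distance to these hyperplanes. The bounded density gives $\Pr[\rho(\mu)\le r]\le C_{\mathcal P}r$.

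*A second-order version of (2).* Take $\omega$ uniform, and suppose $H$ contains the designated samples for budget $m$. Their means $\hat\mu$ have an error $\xi=\hat\mu-\mu$ that is independent of $\mu$, with $\mathbb E\|\xi\|_2^2\le\sigma^2K^4/m$.

Draw $\mu'$ from the posterior, independently of $\mu$ given $H$, and put $\xi'=\hat\mu-\mu'$. Then $(\mu',\xi')$ has the same law as $(\mu,\xi)$. For any pairs $e,f$,
$$\mathbb E[(\pi_e-y_e)\mu_f]=\tfrac12\mathbb E\big[(\pi_e(\mu)-\pi_e(\mu'))(\mu_f-\mu'_f)\big].$$
If $\pi(\mu)\ne\pi(\mu')$, then both $\rho(\mu)$ and $\rho(\mu')$ are at most $\|\mu-\mu'\|_2\le2\max\{\|\xi\|_2,\|\xi'\|_2\}$. Splitting according to which error is larger, the absolute value of the display is at most
$$2N\,\mathbb E\big[\|\xi\|_2\mathbf 1\{\rho(\mu)\le2\|\xi\|_2\}\big]\le C_{\mathcal P}/m.$$
Since $\mathbb E[\pi_e-y_e]=0$, inequality (2) holds with right side $C_{\mathcal P}/m$.

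*Conclusion.* Run Algorithms 1 and 3 as in (b), now with $m_\ell=\sqrt{L_\ell}$. Then $\|\delta\|_1$, $\|q\|_1$ and $\|h\|_1$ are all at most $C_{\mathcal P}L_\ell^{-1/2}$. Choose $\ell_0$ large enough that this is at most $1$. Lemma C.3 gives incentive-compatibility and regret $C_{\mathcal P}L_\ell^{-1/2}$ per round, which sums to $C_{\mathcal P}\sqrt T$. ∎

## D Proof of the lower bounds

By (3), the value of a match can depend on the mean of a rival that is not played. We construct a prior under which that rival is expensive to sample.

### D.1 The prior

Put $k=K/2$, $b=N/K$, $a=\lceil k/4\rceil$, $\theta=1/(2a)$ and $\eta=400\gamma\le1/50$. Index the types on each side by $\{1,2\}\times[k]$. A *cell* $(i,j)\in[k]^2$ contains four pairs, called its $11$, $12$, $21$ and $22$ pairs according to the groups of the agent and the arm. For $K=2$ there is just one cell.

Draw the following independently:

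- A graph $G\subseteq[k]^2$, obtained by uniformly permuting the rows and columns of a fixed $a$-regular bipartite graph. Its cells are *active*.
- Bits $B_{ij}\sim\mathrm{Bernoulli}(\theta)$. An active cell with $B_{ij}=1$ is *lucky*.
- A number $\Delta\in(0,\eta/2]$, whose law is chosen later.
- A scenario $Z$, equal to $0$ with probability $1/2$ and to each of $1,2,3,4$ with probability $1/8$.

Let $k\nu$ be the expected size of a maximum matching of lucky cells. It does not depend on $G$. Counting the lucky cells that have no other lucky cell in their row or column gives the lower bound in
$$\tfrac16\le a\theta(1-\theta)^{2a-2}\le\nu\le a\theta=\tfrac12 .$$
Put $\eta'=\nu(\eta-(1-\theta)\mathbb E\Delta)\in[\eta/12,\eta]$. Fix an injective code $\chi(G)\in[0.99,1]$. The means in an active cell are as follows.

| $Z$ | $\mu^{11}$ | $\mu^{12}$ | $\mu^{21}$ | $\mu^{22}$ | pairs used by $\pi$ |
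|---|---|---|---|---|---|
| 0 | $\chi(G)$ | 0 | 0 | 0 | 11 |
| 1 | 0.8 | 0 | $\frac12-\epsilon-\eta'$ | $\frac12$ | 11, 22 |
| 2 | 0.7 | 0 | $\frac12-\epsilon+\eta-\Delta(B_{ij}-\theta)$ | $\frac12$ | 11, lucky 22 |
| 3 | $\frac12-\epsilon-\eta$ | 1 | $\frac12$ | 0 | 12, 21 |
| 4 | $\frac12-\epsilon+\eta$ | 1 | $\frac12$ | 0 | 12, 21 |

Inactive cells have all means zero, with one exception. Let $e_0$ be the $11$ pair of cell $(1,1)$. If $Z=0$ and that cell is inactive, then $\mu_{e_0}=\chi(G)/3$.

The rule $\pi$ puts $b/a$ on each listed pair of each active cell, except for the $22$ pairs when $Z=2$. There it puts $b$ on each cell of a uniformly random maximum matching of lucky cells. We average over this auxiliary choice to obtain a rule.

**Rivals in other cells.** Given $Z$, weight the probability space by $\pi_e$, or by the indicator that the cell of $e$ is active. By row and column symmetry, any other cell in the same row or column is then active with probability $(a-1)/(k-1)\le1/4$. Hence:

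$(\ast)$ Under either weighting, a rival of $e$ in another cell has mean at most $1/4$ if $Z\ne0$, and at most $1/4+1/3$ if $Z=0$.

### D.2 Assumption 3.1 holds

Put $e_0$ first, then the other $11$ pairs, and then the remaining pairs. We first give ideal tests that use the exact means of earlier pairs. The *gain* of a test is $\min_{f\sim e}\mathbb E[\varphi_eg_{ef}]$.

*The pair $e_0$.* Use the constant test $1$. Given that its cell is active, a $11$ pair has mean at least $0.67$, and any other pair has mean at most $0.27$. Since $a/k\ge1/4$, the pair $e_0$ leads its $12$ and $21$ rivals by at least $0.1$. If $k\ge2$, then $a/k\le1/2$, so the exception gives $e_0$ a lead of at least $0.33/4-0.01/2>0.07$ over the other $11$ pairs. The gain is at least $0.05$.

*The other $11$ pairs.* Use $\mathbf 1\{Z=0,\text{ cell active}\}$. This is a function of $\mu_{e_0}$, which reveals whether $Z=0$ and, if so, reveals $G$. By $(\ast)$, the gain is at least $\frac18(0.99-\frac7{12}-\epsilon)>0.04$.

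*The remaining pairs.* The $11$ means determine $(Z,G)$. Use $\mathbf 1\{Z=3,\text{ cell active}\}$ for the $12$ and $21$ pairs, and $\mathbf 1\{Z=1,\text{ cell active}\}$ for the $22$ pairs. These events have probability at least $1/32$. By the table and $(\ast)$, each $g_{ef}$ has conditional mean at least $\eta/12$ on them.

Every ideal test thus has gain at least $\eta/384>\gamma$. The $11$ means range over a finite set that does not depend on the law of $\Delta$. Decode each of them as the possible value nearest to the mean of $n$ samples. The error probability tends to zero as $n$ grows, and $|g_{ef}|\le2$. So some $n$ independent of that law gives gain at least $\gamma$.

### D.3 A dual bound on regret

Call two constraints in each cell *priced*: $22$ against $21$, and $21$ against $11$. Under $\pi$, symmetry shows that their values $\mathbb E[\pi_eg_{ef}]$ are, respectively,
$$\frac b{8k}\Big(\eta'+\nu\big(-\eta+(1-\theta)\mathbb E\Delta\big)\Big)=0,\qquad\frac b{8k}(\eta-\eta)=0.$$
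All other constraints hold in each scenario separately, by the table and $(\ast)$. So $\pi$ is $\epsilon$-BIC.

Define $w$ by (3), with multiplier $\lambda=1/(2\eta)\ge25$ on the priced constraints and zero elsewhere. Then $W(\pi)=\mathbb E\langle w,\pi\rangle$, and every $\epsilon$-BIC action satisfies $W(A)\le\mathbb E\langle w,A\rangle$. Consequently
$$\mathrm{Reg}_\epsilon(T)\ge\sum_{t\le T}\mathbb E\langle w,\pi-A^{(t)}\rangle.\tag{4}$$

The $11$ and $12$ weights equal the corresponding means. The $21$ and $22$ weights are nonpositive in inactive cells. In active cells they are:

| $Z$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $w^{21}$ | $<0$ | $<0$ | $\le0.53-0.17\lambda\le-\lambda/8$ | $1$ | $0$ |
| $w^{22}$ | $\le0$ | $>0$ | $\lambda\Delta(B_{ij}-\theta)$ | $<0$ | $<0$ |

If $Z\neq2$, the rule $\pi$ gives every agent an option of largest weight, where staying unmatched has weight zero. So $\langle w,\pi-A\rangle\ge0$ for every action $A$. If $Z=2$, the same is true of the agents in group 1, and therefore
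$$\langle w,\pi-A^{(t)}\rangle\ge\Gamma_t+\frac\lambda8\sum_{ij\in G}A^{(t),21}_{ij},\qquad\Gamma_t=\sum_{ij\in G}w^{22}_{ij}\big(\pi^{22}_{ij}-A^{(t),22}_{ij}\big).\tag{5}$$
Here $\Gamma_t\ge0$, because $A^{(t),22}/b$ is a fractional bipartite matching and $\pi$ uses a maximum matching of lucky cells.

### D.4 The cost of finding lucky cells

Condition on $Z=2$, on $G$ and on $\Delta$. Let $S_{ij}$ be the expected number of samples, up to round $T$, of the $21$ pair in the active cell $ij$. Put $S=\sum_{ij\in G}S_{ij}$.

Changing $B_{ij}$ shifts the mean of that pair by $\Delta$ and changes nothing else. Since $\Pr[B_{ij}=0]\ge1/2$, its expected number of samples given $B_{ij}=0$ is at most $2S_{ij}$. By the chain rule, the KL divergence of the history given $B_{ij}=0$ from the history given $B_{ij}=1$ is at most $S_{ij}\Delta^2/\sigma^2$. Pinsker's inequality gives
$$\mathbb E\big[(B_{ij}-\theta)A^{(t),22}_{ij}\big]\le\theta(1-\theta)\,b\,\frac\Delta\sigma\sqrt{S_{ij}/2}.$$
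Summing over the $ka$ active cells and using Cauchy–Schwarz,
$$S\le S_0:=\frac{ka\sigma^2}{18\Delta^2}\quad\Longrightarrow\quad\sum_{ij\in G}\mathbb E\big[(B_{ij}-\theta)A^{(t),22}_{ij}\big]\le\frac{(1-\theta)kb}{12}.\tag{6}$$

**Proof of Theorem 4.1(i).** If $S\le S_0$, then (6) gives, for every $t\le T$,
$$\mathbb E\Gamma_t\ge\lambda\Delta(1-\theta)kb\big(\nu-\tfrac1{12}\big)\ge\lambda\Delta N/48.$$
If $S>S_0$, the last term of (5) contributes at least $\lambda S_0/8$ in total. Now remove the conditioning in (4), using $\Pr[Z=2]=1/8$ and $ka\ge K^2/16$. We obtain
$$\mathrm{Reg}_\epsilon(T)=\Omega\Big(\gamma^{-1}\,\mathbb E\min\{\Delta NT,\ K^2\sigma^2/\Delta^2\}\Big).\tag{7}$$

Put $\Delta_T=(K^2\sigma^2/(NT))^{1/3}$. The constant choice $\Delta=\min\{\eta/2,\Delta_T\}$ proves the first claim.

For the second claim, let $\Delta=\eta2^{-l}$ with probability $1/(l(l+1))$, for $l\ge1$. For all large $T$, some $l=O(\log T)$ has $\eta2^{-l}\in(\Delta_T/2,\Delta_T]$. That term of (7) gives the bound. ∎

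**Proof of Theorem 4.1(ii).** Now $k=4a$ and $\theta\le1/24$. Take the fixed graph to be four disjoint copies of $K_{a,a}$, so that every matching in $G$ extends to a perfect matching. Make three changes:

- In scenario 2, set $\mu^{21}=\frac12-\epsilon+\eta/2-\Delta(B_{ij}-\theta)$.
- Let $\pi$ extend its lucky matching uniformly to a perfect matching of $G$.
- Set $\eta'=\eta/2-(\nu-\theta)\mathbb E\Delta\in[\eta/4,\eta/2]$.

The priced constraints are again tight. Section D.2 and the verification of the other constraints are unchanged. The rule $\pi$ now gives every arm its best mean in scenarios 1 and 2, and every agent its best mean in the other scenarios. Hence $\mathrm{OPT}_\epsilon=\mathrm{OPT}$.

In scenario 2 we have $w^{22}=\frac14+\lambda\Delta(B_{ij}-\theta)>0$. The rule $\pi$ maximizes both the number of $22$ matches and the number of lucky ones, so (5) still holds with $\Gamma_t\ge0$. If $S\le S_0$, then (6) gives
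$$\mathbb E\Gamma_t\ge\lambda\Delta kb\big(\nu-\theta-\tfrac1{12}\big)\ge\lambda\Delta N/48.$$
So (7) holds, and we conclude as in (i). ∎

**Proof of Theorem 4.1(iii).** Keep the graph and the rule from (ii), and fix
$$\Delta=\min\big\{1/100,\ \sigma\sqrt{ka/(18NT)}\big\}.$$
Change the means in active cells as follows:

- Set $\mu^{21}=0$ in scenarios 1 and 2.
- Set $\mu^{22}=\frac12+\Delta(B_{ij}-\theta)$ in scenario 2.
- Set $\mu^{11}=0.1$ in scenario 3 and $\mu^{11}=0.2$ in scenario 4.

The tests and estimates of Section D.2 remain valid. The rule $\pi$ maximizes $\langle\mu,\cdot\rangle$ pointwise, and by $(\ast)$ it is $(\epsilon+0.1)$-BIC.

In scenario 2, the bit $B_{ij}$ now affects only the $22$ pair. So (6) holds with $S$ counting samples of the active $22$ pairs, and $S\le NT\le S_0$. Each round of scenario 2 therefore loses at least
$$\Delta kb\big(\nu-\theta-\tfrac1{12}\big)\ge\Delta N/48$$
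in expectation. Thus $\mathrm{Reg}(T)\ge\Delta NT/384$, which is the claimed bound. ∎
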